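# A Short Convergence Proof for the General Descent Framework for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of global convergence for the descent method of Wu, Florian and Marcotte. The feasible set is compact and convex, the mapping is continuously differentiable with positive definite Jacobian, and the regularization parameter α is finite. The regularizing function is of their class and satisfies a sign condition implied by either of their two hypotheses. The proof consists of one comparison of function values and one passage to the limit. It does not differentiate the gap function, and it uses no fixed point theorem or abstract convergence theorem. The same argument covers subproblems solved with vanishing errors, so the inexact algorithm converges for every value of its tolerance parameter. An affine example shows that the convergence statement is false for α = ∞.

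**Keywords:** Variational Inequality Problem, Gap Function, Descent Methods.

## 1 Introduction

Given a nonempty compact convex set $\Omega\subset R^m$ and a mapping $s:\Omega\to R^m$, we consider the problem of finding $v\in\Omega$ such that

$$(VIP)\qquad s(v)^T(u-v)\ge 0\quad\text{for all } u\in\Omega. \tag{1}$$

Fukushima (1992) turned VIP into the minimization of a differentiable gap function by means of a quadratic regularization. Wu, Florian and Marcotte (1990), cited below as WFM, allowed a general regularizing function. Their main result (Proposition 3.10) states that the associated descent method converges globally when $\nabla s$ is positive definite. It is accompanied by an equivalence theorem (Theorem 3.1) and an inexact version (Proposition 5.4). Further frameworks are due to Larsson and Patriksson (1994), Zhu and Marcotte (1994) and Mastroeni (2003). Di Lorenzo, Passacantando and Sciandrone (2014) analyse an inexact method for equilibrium problems. See Facchinei and Pang (2003, Chapter 10) for a textbook account.

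The convergence proofs known to us have three stages.

1. The solution of the subproblem is shown to be continuous, and the gap function is differentiated, usually by the theorem of Danskin (1966).
2. The gradient formula is combined with the optimality condition of the subproblem to obtain a descent inequality.
3. Descent is converted into convergence, by the theorem of Zangwill (1969) or by a separate analysis of the line search.

The recent analysis of the quadratic case by Alshahrani (2026) still follows this plan. In WFM, the inexact method also requires perturbation estimates and an upper bound on its tolerance parameter.

In this paper, the three stages are replaced by the single inequality (8). We solve the subproblem at a trial point on the search segment, move its solution slightly toward the current iterate, and use the result as a test point for the subproblem at that iterate. Only the mean value theorem and compactness are then needed, and the exact and inexact methods are treated at once. For finite α, this proves the three results of WFM under their hypotheses. WFM also admit α = ∞. There the equivalence theorem remains true, but we show that the convergence statement fails.

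Section 2 lists the assumptions, and section 3 contains the proof. Section 4 checks that the cases considered by WFM are covered and gives the counterexample. Section 5 deals with the inexact algorithm, and section 6 concludes.

## 2 Definitions and assumptions

For a function $\phi:\Omega\times\Omega\to R$ and a parameter $\alpha>0$, let

$$\psi(u,v)=s(v)^T(u-v)+\frac1\alpha\phi(u,v),\qquad f(v)=-\min_{u\in\Omega}\psi(u,v). \tag{2}$$

Unless otherwise stated, $\alpha<\infty$ and the following assumptions hold.

**(A1)** $s$ is continuously differentiable, and $d^T\nabla s(v)d>0$ for all $v\in\Omega$ and $d\neq0$.

**(A2)** $\phi$ is continuously differentiable, nonnegative and strictly convex in $u$, and $\phi(v,v)=0$ for all $v\in\Omega$.

By (A2), the minimum in (2) is attained at exactly one point, denoted $H(v)$.

**(A3)** If $v\in\Omega$ and $u=H(v)\ne v$, then $[\nabla_u\phi(u,v)+\nabla_v\phi(u,v)]^T(u-v)\ge0$.

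Assumptions (A1) and (A2) are among those of WFM. Conditions like (A3) are standard; see Mastroeni (2003). Proposition 4.1 shows that each of the two alternative hypotheses of WFM implies (A3).

As a maximum of continuous functions, $f$ is lower semicontinuous. It therefore attains its minimum on every segment in $\Omega$, and exact line searches are well defined.

## 3 The optimization formulation and the descent method

In this section, we establish two elementary facts and then prove the convergence theorem.

**Proposition 3.1** *The function $f$ is nonnegative on $\Omega$. Moreover, $f(v)=0$ if and only if $v=H(v)$, and this holds if and only if $v$ solves VIP.*

**Proof.** Since $\psi(v,v)=0$, we have $f(v)\ge0$, with equality exactly when $v$ minimizes $\psi(\cdot,v)$. If $v$ solves VIP, it is such a minimizer, because $\phi\ge0$.

Conversely, let $v$ be a minimizer, $u\in\Omega$ and $d=u-v$. The numbers $\nabla_u\phi(v,v)^Td$ and $\nabla_v\phi(v,v)^Td$ are nonnegative, since $(v,v)$ minimizes $\phi$. Their sum is zero, since $\phi$ vanishes on the diagonal. So both are zero, and $0\le\nabla_u\psi(v,v)^Td=s(v)^Td$. □

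We write $\nabla\psi$ for the gradient with respect to the pair $(u,v)$.

**Proposition 3.2** *If $u=H(v)$ and $d=u-v\neq0$, then $\nabla\psi(u,v)^T(d,d)>0$.*

**Proof.** Translating both arguments by $td$ leaves their difference equal to $d$. Hence

$$\nabla\psi(u,v)^T(d,d)=d^T\nabla s(v)d+\frac1\alpha[\nabla_u\phi(u,v)+\nabla_v\phi(u,v)]^Td, \tag{3}$$

which is positive by (A1) and (A3). □

Now let $v^0\in\Omega$ be arbitrary, and let $\epsilon_l\ge0$. For $l=0,1,2,\dots$, the method chooses $u^l\in\Omega$ and $v^{l+1}$ such that

$$\psi(u^l,v^l)\le\psi(u,v^l)+\epsilon_l\quad\text{for all }u\in\Omega, \tag{4}$$

$$v^{l+1}\ \text{minimizes } f \text{ on the segment } [v^l,u^l]. \tag{5}$$

For $\epsilon_l=0$, this is the iteration of Proposition 3.10 of WFM. The iterates lie in $\Omega$ by convexity.

**Theorem 3.1** *Assume (A1)–(A3), $0<\alpha<\infty$ and $\epsilon_l\to0$. Then VIP has exactly one solution, and both $\{v^l\}$ and $\{u^l\}$ converge to it.*

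**Proof.** The values $f(v^l)$ are nonincreasing and nonnegative, so $\delta_l=f(v^l)-f(v^{l+1})\to0$. Setting $\tau_l=\min\{1,\sqrt{\delta_l}+2^{-l}\}$, we have

$$\tau_l\to0,\qquad \delta_l/\tau_l\to0. \tag{6}$$

Define three points of $\Omega$:

$$w^l=v^l+\tau_l(u^l-v^l),\qquad y^l=H(w^l),\qquad z^l=y^l-\tau_l(y^l-v^l). \tag{7}$$

Then $f(v^{l+1})\le f(w^l)=-\psi(y^l,w^l)$ and $f(v^l)\ge-\psi(z^l,v^l)$. By the mean value theorem, there is a point $\xi^l$ on the segment from $(z^l,v^l)$ to $(y^l,w^l)$ such that

$$\delta_l\ \ge\ \psi(y^l,w^l)-\psi(z^l,v^l)\ =\ \tau_l\,\nabla\psi(\xi^l)^T(y^l-v^l,\ u^l-v^l). \tag{8}$$

Let $(u,v)$ be a limit point of $\{(u^l,v^l)\}$. Take a subsequence converging to it along which $y^l$ also converges, say to $y$. Then $w^l\to v$, $z^l\to y$ and $\xi^l\to(y,v)$. Passing to the limit in (4) and in $\psi(y^l,w^l)\le\psi(\cdot,w^l)$, we see that $u$ and $y$ both minimize $\psi(\cdot,v)$. Thus $u=y=H(v)$. Dividing (8) by $\tau_l$ and using (6), we obtain

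$$0\ge\nabla\psi(u,v)^T(u-v,\ u-v).$$

So $u=v$ by Proposition 3.2, and $v$ solves VIP by Proposition 3.1.

Finally, if $v$ and $v+d$ both solve VIP, then $0\ge(s(v+d)-s(v))^Td=d^T\nabla s(\eta)d$ for some $\eta\in\Omega$, so $d=0$. The bounded sequence $\{(u^l,v^l)\}$ therefore has a single limit point, and it converges. □

The descent property was not needed, but it follows from the same comparison. Fix $v$ with $d=H(v)-v\ne0$. In (7), take $v^l=v$, $u^l=H(v)$ and any $\tau_l\downarrow0$. Then (8) holds with $f(v)-f(w^l)$ in place of $\delta_l$, and the same limit, together with (3), gives

$$\limsup_{\tau\downarrow0}\frac{f(v+\tau d)-f(v)}{\tau}\le-d^T\nabla s(v)d<0.$$

Several ingredients above are classical. Limits of minimizers are handled in the usual way, and vanishing trial steps are familiar from the analysis of the Armijo rule. With $z^l=y^l$, the comparison in (8) would be one half of the usual proof of Danskin's theorem. What we add is the displacement of $z^l$ and the use of (8) directly along the iterates. The displacement makes the limiting direction $(d,d)$ rather than $(0,d)$, and along $(d,d)$ the sign of the derivative can be read off from the hypotheses.

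## 4 Realizations of the framework

In this section, we first consider the regularizing functions of WFM, and then the case without regularization.

**Proposition 4.1** *Under (A2), assumption (A3) holds in each of the following cases:*

*1) $\nabla_u\phi=-\nabla_v\phi$;*

*2) $\phi(u,v)=\frac12(u-v)^TB(v)(u-v)$, where $B$ is differentiable and the matrix $\nabla B(v)(H(v)-v)$ is positive semidefinite for all $v\in\Omega$.*

**Proof.** The first case is immediate. In the second, let $d=H(v)-v$. The expression in (A3) is the derivative at $t=0$ of $\frac12d^TB(v+td)d$, namely

$$\frac12\sum_{i,j,k}\frac{\partial B_{ij}}{\partial v_k}(v)\,d_id_jd_k=\frac12\,d^T[\nabla B(v)d]\,d\ge0.\qquad\square$$

The first case includes Fukushima's function, for which $B$ is constant. In the second case WFM require positive definiteness. Semidefiniteness is the appropriate condition, since the matrix vanishes at the solution.

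Now let $\alpha=\infty$, so that $\psi(u,v)=s(v)^T(u-v)$ and $H(v)$ is a set. Proposition 3.1 and its proof remain valid with $v\in H(v)$ in place of $v=H(v)$. If $H$ is single-valued at every point that does not solve VIP, the proof of Theorem 3.1 still excludes such points as limit points of $\{v^l\}$, so $\{v^l\}$ converges to the solution. In general, however, convergence fails, even when the best direction supplied by $H$ is used.

**Proposition 4.2** *Let $\alpha=\infty$. There are a box $\Omega\subset R^3$, a linear mapping $s$ satisfying (A1), and a sequence generated by (4)–(5) with $\epsilon_l=0$, such that:*

*1) $u^l$ is the unique minimizer of $f'(v^l;u-v^l)$ over $u\in H(v^l)$;*

*2) $f'(v^l;u^l-v^l)<-f(v^l)<0$;*

*3) $\{v^l\}$ converges to a point that does not solve VIP.*

**Proof.** Write $v=(x,\zeta)\in\Omega=[-1,1]^2\times[0,1]$, and let

$$s(x,\zeta)=(Ax,\zeta),\qquad A=\begin{pmatrix}1&2\\-2&1\end{pmatrix}.$$

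The symmetric part of $\nabla s$ is the identity, and the solution is $0$. In terms of $a=Ax$, we have

$$f(v)=\tfrac15\|a\|_2^2+\|a\|_1+\zeta^2,$$

which is convex.

Suppose that $a=(r,0)$ with $r>0$, and that $0<\zeta\le1$. Then $H(v)=\{(-1,p,0):|p|\le1\}$. For $u=(-1,p,0)$,

$$f'(v;u-v)=(1+\tfrac25r)(2p-1-r)+(2+p)-2\zeta^2.$$

This is strictly increasing in $p$. At $p=-1$ it equals $-2-\frac{11}5r-\frac25r^2-2\zeta^2$, which is less than $-f(v)=-r-\frac15r^2-\zeta^2$.

Along the direction given by $p=-1$,

$$a(t)=(r-(r+3)t,\ t),\qquad \zeta(t)=(1-t)\zeta.$$

At $t^*=r/(r+3)$, the term $\|a(t)\|_1$ has left slope $-(r+2)$ and right slope $r+4$. The other two terms of $f$ have total slope $\frac25t^*-2(1-t^*)\zeta^2$, which lies in $(-2,2)$. By convexity, $t^*$ is the unique optimal step. The new point satisfies

$$a=(0,r'),\qquad r'=\frac r{r+3},\qquad \zeta'=\frac{3\zeta}{r+3}. \tag{9}$$

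A quarter turn of the $x$-plane commutes with $A$ and preserves $\Omega$ and $f$. The same computation therefore applies whenever $a$ lies on a coordinate half-axis. Start from $v^0=(\frac15,\frac25,1)$, where $a=(1,0)$. By (9) and induction,

$$\|Ax^l\|_2=\frac{2}{3^{l+1}-1},\qquad \zeta_l=\frac{2\cdot3^l}{3^{l+1}-1}.$$

Hence $v^l\to(0,0,\frac23)$, where $f=\frac49>0$. □

The stalling of exact line searches on nonsmooth convex functions is a classical phenomenon (Wolfe, 1975), and the spiral above is modelled on the best-response path of the game of matching pennies. The steps in the example are summable, so there is no conflict with Hough (2026), who proves convergence along such directions for vanishing, nonsummable steps.

## 5 An inexact method

In this section, $\alpha$ is again finite. Algorithm A of WFM computes $u^l$ by the method of Frank and Wolfe (1956). Fix $\epsilon>0$. At iteration $l$, write $g=\psi(\cdot,v^l)$ and proceed as follows, with the convention $1/0=\infty$.

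**[step 1]** Set $p^0=v^l$ and $k=0$.

**[step 2]** Compute $\Phi_k=\min_{q\in\Omega}\nabla g(p^k)^T(q-p^k)$ and a minimizer $q^k$.

**[step 3]** If $\Phi_k\ge-\min\{1/l,\ \epsilon\|p^k-v^l\|_2^2\}$, set $u^l=p^k$ and obtain $v^{l+1}$ from (5).

**[step 4]** Otherwise, let $p^{k+1}$ minimize $g$ on $[p^k,q^k]$, increase $k$ by one, and return to step 2.

The direction appearing in the tolerance of WFM is understood here as the current candidate $p^k-v^l$.

**Proposition 5.1** *Assume (A1)–(A3) and $0<\alpha<\infty$. For every $\epsilon>0$ and $v^0\in\Omega$, each inner loop is finite, and $\{v^l\}$ and $\{u^l\}$ converge to the unique solution of VIP.*

**Proof.** Suppose that an inner loop never ends. Then $\Phi_0<0$, so $g(p^k)\le g(p^1)<g(v^l)$ for all $k\ge1$. These points stay away from $v^l$, by continuity of $g$. Since the test always fails, there is $c>0$ with $\Phi_k<-c$ for all $k\ge1$.

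As $\nabla g$ is uniformly continuous and $\Omega$ is bounded, there is $\theta\in(0,1]$, independent of $k$, such that

$$g(p^{k+1})\le g(p^k+\theta(q^k-p^k))\le g(p^k)+\theta(\Phi_k+c/2)\le g(p^k)-\theta c/2\qquad(k\ge1).$$

This is impossible, because $g$ is bounded on $\Omega$.

When the loop ends, convexity gives $g(u)\ge g(u^l)+\Phi_k$ for all $u\in\Omega$. Thus (4) holds with $\epsilon_l=-\Phi_k\le1/l$, and Theorem 3.1 applies. □

In particular, $u^l-v^l\to0$, so a stopping test on $\|u^l-v^l\|_2$ with a positive threshold is eventually met. The estimates and the bounds on $\epsilon$ in Propositions 5.1–5.3 of WFM are not needed. They serve to make every inexact direction a descent direction, a property that we neither claim nor use.

## 6 Conclusion

Under (A1)–(A3) and for finite α, the convergence of both the exact and the inexact descent methods follows from the one comparison (8). The argument also yields the existence of a solution. Strict convexity enters only through the uniqueness of the solution of the subproblem, and Proposition 4.2 shows that this uniqueness cannot simply be dropped.
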